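\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Mismatched Decoding in Two-phase Unsourced Random Access: Exact Free Entropy without Replica Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the free entropy of the matrix recovery problem that arises in two-phase unsourced random access (URA) with many antennas. Jiang and Wang predicted it for a Bayes-optimal decoder under the assumptions of the replica method. We remove both the Bayes-optimality and the replica assumptions. Our formula holds in every fixed row dimension, for all finite alphabets, loads and noise levels, and for every smooth concave decoding metric satisfying mild growth conditions. It covers wrong priors, wrong noise variances, Gaussian channel estimation errors and quantized receivers. The key step is a concavity theorem on matrix-valued overlap paths. The formula also locates the per-user error probability of joint maximum a posteriori decoding. Finally, we prove that its replica-symmetric version is false for the URA model whenever the postulated noise variance is small enough.
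\end{abstract}
\begin{IEEEkeywords}
Unsourced random access, massive MIMO, mismatched decoding, free entropy, Parisi formula, replica symmetry breaking.
\end{IEEEkeywords}

\section{Introduction}
In massive machine-type communication, many devices send short packets to a base station (BS) without coordination. Unsourced random access (URA) \cite{Pol} models this situation by giving all devices one codebook. Jiang and Wang \cite{JW} proposed a two-phase URA scheme for a BS with many antennas. The first phase estimates the channels, and the second recovers short sub-blocks from a multiple measurement vector (MMV) problem. Their main result \cite[Theorem 1]{JW} is an expression for the free entropy of this problem. It follows the replica approach \cite{Tan}, and it requires the decoder to use the true prior and likelihood. A practical decoder works with estimated parameters and is therefore mismatched. Joint maximum a posteriori (MAP) decoding is also outside the Bayes-optimal analysis, because it is the zero-temperature limit of a mismatched posterior.

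For matched decoders, replica-symmetric (R-S) formulas have been proved for scalar signals \cite{RP,BMDK} and, under technical hypotheses, for vector-valued rows \cite{Aub}. Those proofs use identities that fail under mismatch. Mismatched problems have been solved when the prior is Gaussian \cite{BCPS} or the estimator is a convex program, recently also with matrix variables \cite{GMH}. For discrete alphabets, replica symmetry breaking has been studied heuristically \cite{BMS}.

Another line of work concerns spin glasses, and contains the results closest to ours. The free energy is now known at all temperatures for the Ising perceptron \cite{OA1} (see also \cite{CM26}), for orthogonally invariant Ising models \cite{OA2}, and for the Hopfield model \cite{Hop}. These formulas concern scalar binary spins. For vector spins with Gaussian Hamiltonians, convex models were solved in \cite{Potts,Vec} and non-convex models in \cite{CHI}. The MMV problem combines vector spins, a planted signal and a non-Gaussian Hamiltonian. To our knowledge, its mismatched free entropy has not been determined.

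The contributions of this paper are the following.
\begin{itemize}
\item We prove an exact formula for the free entropy of the MMV problem, matched or not, with arbitrary finite alphabets and a concave metric (Theorem \ref{main}). At its fixed points, the function of \cite{JW} is a value of our functional on a constant path, up to an additive constant.
\item We show that the contribution of one observation is concave in the matrix-valued overlap path (Proposition \ref{conc}). This makes the upper and lower bounds meet.
\item We deduce a variational description of the per-user error probability (Proposition \ref{err}). We also prove that the R-S assumption cannot be kept under mismatch, for any sub-block length, load or noise level (Proposition \ref{rsb}).
\end{itemize}

The proof uses Guerra's interpolation \cite{Gue}, the cavity scheme of \cite{ASS} and Panchenko's synchronization \cite{Potts,Vec}. The use of synchronization in an upper bound is due to Mourrat \cite{Mou}. The splitting into an observation term and a spin term is that of the perceptron literature \cite{OA1,CM26}. Related convexity properties of Parisi functionals appear in \cite{Ho,CHI}, and \cite{CHI} also relies on a Brascamp--Lieb inequality. The scalar result \cite{OA1} allows non-concave potentials, which we do not treat.

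\section{System Model}
With $K$ active users and $M=\alpha K$ antennas, one sub-block of the second phase in \cite{JW} is received as
\begin{equation}
\mathbf Y=\mathbf S\mathbf X+\boldsymbol\Xi.\label{ura}
\end{equation}
The entries of $\mathbf S$ and $\boldsymbol\Xi$ are independent $\mathcal N_{\mathbb C}(0,1/M)$ and $\mathcal N_{\mathbb C}(0,\sigma^2)$ variables. The rows of $\mathbf X$ are independent and uniform on the standard basis of $\mathbb R^{2^L}$. A decoder that postulates a prior $\hat p$ and a variance $\hat\sigma^2$ has the partition function
\begin{equation}
\sum_{\hat{\mathbf X}}\hat p(\hat{\mathbf X})\exp\big(-|\mathbf Y-\mathbf S\hat{\mathbf X}|^2/\hat\sigma^2\big).\label{uraZ}
\end{equation}
Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, vectors are columns, and $c$ is a constant that may change from line to line.

We analyze a more general model. Let $\mathcal A,\mathcal B\subset\mathbb R^d$ be finite. The rows $x_1,\dots,x_K$ of $\mathbf X$ are i.i.d.\ with a positive law $p$ on $\mathcal A$, and the decoder uses positive weights $\hat p$ on $\mathcal B$. There are $N$ observations, where $N/K\to\gamma\in(0,\infty)$:
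\[
y_\mu=\varphi\big(z_\mu(\mathbf X),z'_\mu(\mathbf X),\xi_\mu\big),\qquad z_\mu(\mathbf X)=K^{-1/2}\sum_{k\le K}g_{\mu k}x_k .
\]
The entries of $G=(g_{\mu k})$ and the vectors $\xi_\mu$ are independent standard Gaussians. The term $z'_\mu$ is defined like $z_\mu$ from an independent copy of $G$ that the decoder does not know. It models the channel estimation error. The metric and the partition function are
\begin{equation}
\mathcal H(\hat{\mathbf X})=\sum_{\mu\le N}u\big(z_\mu(\hat{\mathbf X}),y_\mu\big)+\sum_{k\le K}\log\hat p(\hat x_k),\qquad
\mathcal Z_K=\sum_{\hat{\mathbf X}\in\mathcal B^K}e^{\mathcal H(\hat{\mathbf X})}.\label{Z}
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(A1)] The map $\varphi$ is measurable, takes values in a closed subset of a Euclidean space, and grows at most linearly. For every $(z,z')$, the map $\varphi(\cdot,\cdot,\xi)$ is continuous at $(z,z')$ for almost every $\xi$.
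\item[(A2)] The function $u$ is continuous and $-c(1+|z|^2+|y|^2)\le u(z,y)\le0$. It is smooth and concave in $z$, and each $z$-derivative of order at least two is bounded in $(z,y)$.
\end{itemize}
Separating real and imaginary parts shows that (\ref{ura})--(\ref{uraZ}) is the case
\begin{equation}
d=2^L,\quad\gamma=2\alpha,\quad\varphi=z+\sqrt{\alpha\sigma^2}\,\xi,\quad u=-\tfrac\beta2|y-z|^2,\quad\beta=(\alpha\hat\sigma^2)^{-1}.\label{gauss}
\end{equation}
Several sub-blocks sent through the same channel are covered by concatenating their rows. Noisy one-bit receivers with a probit or logistic metric also satisfy (A1) and (A2).

\section{Proposed Free Entropy Function}
\subsection{Review of the Replica Prediction}
Let $C=\sum_ap(a)aa^T$. For $\hat p=p$ and $\hat\sigma=\sigma$, Theorem 1 of \cite{JW} evaluates the free entropy through
\begin{equation}
\bar\Phi(\mathbf E)=-\Tr\big(\Sigma^{-1}(\alpha\sigma^2I+C)\big)-\alpha\log\det\Sigma
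+\E\log\sum_bp(b)e^{b^T\eta+2b^T\Sigma^{-1}x-b^T\Sigma^{-1}b},\label{jw}
\end{equation}
where $\Sigma=\sigma^2I+\mathbf E/\alpha$, $x\sim p$ and $\eta\sim\mathcal N(0,2\Sigma^{-1})$. The derivation continues integer moments to zero, exchanges two limits, and assumes that all pairs of replicas have the same overlap matrix. We replace this single matrix by a path.

\subsection{The Functional on Overlap Paths}
Let $\Gamma$ be the set of laws $\nu$ on $\mathcal A\times\mathcal B$ with first marginal $p$. Such a law describes the joint type of the transmitted and decoded rows. With $C^+$ the pseudoinverse, put
\begin{equation}
A=\sum_{a,b}\nu(a,b)\,ba^TC^+,\qquad w_{ab}=b-Aa,\qquad D=\sum_{a,b}\nu(a,b)\,w_{ab}w_{ab}^T.\label{AwD}
\end{equation}
Define the random concave function
\[
U(x)=u\big(x+Az,\varphi(z,z',\xi)\big),
\]
where $z,z'\sim\mathcal N(0,C)$ and $\xi$ are independent.

A \emph{step path} $\pi$ equals $Q_l$ on $[\zeta_l,\zeta_{l+1})$, where
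\[
0=\zeta_0<\dots<\zeta_{r+1}=1,\qquad 0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_r,
\]
and $r\ge0$ is arbitrary. Let $\Pi_D$ be the set of step paths with $Q_r\preceq D$. With $\mathsf g$ a standard Gaussian vector, consider the recursion
\begin{equation}
f_{l-1}(x)=\frac1{\zeta_l}\log\E_{\mathsf g}\exp\Big(\zeta_lf_l\big(x+(Q_l-Q_{l-1})^{1/2}\mathsf g\big)\Big),\label{rec}
\end{equation}
which is read as a plain expectation when $l=0$.

\emph{Observation term.} For $\pi\in\Pi_D$, start (\ref{rec}) from $Q_{r+1}=D$ and $f_{r+1}=U$. Given $U$, let $X_{-1}=0$, and draw $X_l$ from the law $\mathcal N(X_{l-1},Q_l-Q_{l-1})$ tilted by $e^{\zeta_lf_l}$. Define
\[
V(\pi)=\E f_{-1}(0),\qquad P_l=\E\,\nabla f_l(X_l)\nabla f_l(X_l)^T\quad(0\le l\le r+1).
\]
Let $P_\pi$ equal $P_l$ on $[\zeta_l,\zeta_{l+1})$ for $l\le r$. It is a step path by Proposition \ref{conc} below.

\emph{User term.} For a step path $h$ with values $h_0,\dots,h_r$ and for $\lambda\in\mathbb R^{\mathcal A\times\mathcal B}$, run (\ref{rec}) with $h_l$ in place of $Q_l$, starting from
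\[
f_r(x)=\log\sum_b\hat p(b)\exp\big(w_{ab}^Tx-\tfrac12w_{ab}^Th_rw_{ab}+\lambda_{ab}\big).
\]
Write $\Psi_a(\lambda,h)=f_{-1}(0)$ and
\[
\psi(h)=\inf_\lambda\Big\{\sum_ap(a)\Psi_a(\lambda,h)-\sum_{a,b}\nu(a,b)\lambda_{ab}\Big\}.
\]

With the notation $(h,\pi)=\int_0^1\Tr(h(t)\pi(t))\,dt$, the proposed free entropy function is
\begin{equation}
\Phi(\nu)=\inf_{\pi\in\Pi_D}\mathcal P_\nu(\pi),\qquad
\mathcal P_\nu(\pi)=\psi(\gamma P_\pi)+\gamma V(\pi)+\frac\gamma2(P_\pi,\pi).\label{Phi}
\end{equation}

For the URA model (\ref{gauss}), the observation term is explicit. Put
\[
\Delta=\alpha\sigma^2I+(A-I)C(A-I)^T,\qquad\Lambda_{r+1}=\beta^{-1}I,\qquad\Lambda_{l-1}=\Lambda_l+\zeta_l(Q_l-Q_{l-1}).
\]
Each $f_l$ is quadratic with Hessian $-\Lambda_l^{-1}$, and Gaussian integration gives
\begin{align}
V(\pi)&=-\frac12\Tr\big(\Lambda_0^{-1}(\Delta+Q_0)\big)-\sum_{l=1}^{r+1}\frac1{2\zeta_l}\log\frac{\det\Lambda_{l-1}}{\det\Lambda_l},\label{Vg}\\
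P_0&=\Lambda_0^{-1}(\Delta+Q_0)\Lambda_0^{-1},\qquad P_l=P_{l-1}+\zeta_l^{-1}(\Lambda_l^{-1}-\Lambda_{l-1}^{-1}).\label{Pg}
\end{align}

\section{Performance Analysis}
\subsection{Evaluating the Free Entropy}
For a joint type $\nu_K$ of length $K$, let $\mathcal Z_K(\nu_K)$ be the part of the sum (\ref{Z}) in which $(\mathbf X,\hat{\mathbf X})$ has type $\nu_K$. Put $F_K(\nu_K)=K^{-1}\E\log\mathcal Z_K(\nu_K)$, where $\mathbf X$ is any fixed matrix whose type is the first marginal of $\nu_K$.

\begin{theorem}\label{main}
Under (A1) and (A2), the function $\Phi$ is continuous on $\Gamma$, and
\begin{equation}
\frac1K\log\mathcal Z_K\longrightarrow\mathcal F=\max_{\nu\in\Gamma}\ \inf_{\pi\in\Pi_D}\mathcal P_\nu(\pi)\qquad\text{in }L^1.\label{formula}
\end{equation}
Moreover, $F_K(\nu_K)\to\Phi(\nu)$ whenever $\nu_K\to\nu\in\Gamma$, and
\begin{equation}
\Phi(\nu)=\inf_h\Big\{\psi(h)+\sup_{\pi\in\Pi_D}\big[\gamma V(\pi)+\tfrac12(h,\pi)\big]\Big\},\label{dual}
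\end{equation}
where $h$ ranges over all step paths.
\end{theorem}
\begin{proof}
See Appendix \ref{apmain}.
\end{proof}

The theorem rests on the following property of $V$. The values of the paths need not commute.

\begin{proposition}\label{conc}
(a) The functional $V$ is concave on $\Pi_D$, and for all $\pi,\pi'\in\Pi_D$,
\begin{equation}
V(\pi')\le V(\pi)-\tfrac12(P_\pi,\pi'-\pi).\label{tangent}
\end{equation}
(b) There is a constant $c$, independent of $\pi$, such that $\Tr P_0\le c$ and, for $1\le l\le r+1$,
\[
P_l\succeq P_{l-1},\qquad\Tr(P_l-P_{l-1})\le c\Tr(Q_l-Q_{l-1}).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{apconc}, which does not use Theorem \ref{main}.
\end{proof}

To relate (\ref{Phi}) to (\ref{jw}), consider the matched case. Let $\mathbf E$ be a fixed point, that is, the minimum mean square error matrix of the real channel $x+\mathcal N(0,\Sigma/2)$. Let $\nu$ be the joint law of $x$ and a posterior sample in this channel, and take the constant path $Q_0=D-\mathbf E$. Then $\Lambda_0=\Delta+Q_0=\alpha\Sigma$ and $h=\gamma P_0=2\Sigma^{-1}$. The multiplier
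\[
\lambda_{ab}=b^Tha-\tfrac12b^Thb+\tfrac12w_{ab}^Thw_{ab}
\]
is stationary for the convex problem defining $\psi(h)$. Substitution gives $\mathcal P_\nu(\pi)=\bar\Phi(\mathbf E)+\alpha d\log\sigma^2$. The validity of R-S formulas for matched decoders is the subject of \cite{RP,BMDK,Aub}, and we do not rederive it here.

\subsection{Evaluating the Error Probability}
Let $\Phi_s$ be the function (\ref{Phi}) for the metric $s\mathcal H$, that is, for $su$ and $\hat p^{\,s}$.

\begin{proposition}\label{err}
(a) If $\hat{\mathbf X}$ is drawn from $e^{\mathcal H}/\mathcal Z_K$, the distance from the joint type of $(\mathbf X,\hat{\mathbf X})$ to $\arg\max\Phi$ tends to zero in probability.

(b) The limit $e(\nu)=\lim_{s\to\infty}\Phi_s(\nu)/s$ exists, and $0\le\Phi_s/s-e\le s^{-1}\log|\mathcal B|$. We have $K^{-1}\max\mathcal H\to\max e$ in probability. If $\hat{\mathbf X}$ maximizes $\mathcal H$, the distance from its joint type with $\mathbf X$ to $\arg\max e$ tends to zero in probability.
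\end{proposition}
\begin{proof}
See Appendix \ref{aperr}.
\end{proof}

When $\mathcal A=\mathcal B$, the fraction of users decoded wrongly by the joint MAP rule therefore approaches the set
\[
\Big\{1-\sum_a\nu(a,a):\ \nu\in\arg\max e\Big\}.
\]
It converges if this set is a single point. We do not claim that this is always so.

\subsection{Failure of Replica Symmetry}
Let $\mathcal F_{\rm RS}$ be the value of (\ref{formula}) when only constant paths are allowed, as the R-S assumption prescribes. Then $\mathcal F\le\mathcal F_{\rm RS}$. The next result shows that non-constant paths are needed.

\begin{proposition}\label{rsb}
Consider (\ref{ura})--(\ref{uraZ}) with $\hat p=p$. For every $L\ge1$, $\alpha>0$ and $\sigma>0$, there is $\hat\sigma_0>0$ such that $\mathcal F<\mathcal F_{\rm RS}$ whenever $0<\hat\sigma<\hat\sigma_0$.
\end{proposition}
\begin{proof}
See Appendix \ref{aprsb}.
\end{proof}

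\section{Conclusion}
We obtained the exact free entropy of the second phase of two-phase URA without assuming a matched decoder or any step of the replica method. The formula applies to general finite alphabets and concave metrics, and it describes the joint type of the transmitted and decoded messages. Its R-S restriction fails near the joint MAP limit. Non-concave metrics and the uniqueness of the maximizing type are not addressed here.

\appendices
\section{Auxiliary Results}
For a random probability measure $\la\cdot\ra$, replicas are conditionally independent samples from it. The overlap of $W,W'\in(\mathbb R^d)^K$ is $R(W,W')=K^{-1}\sum_kw_kw_k'^T$, and $R_{ii'}$ is the overlap of replicas $i$ and $i'$. We use three known facts.

\emph{(F1) Ruelle cascades} \cite[Chs.~2 and 4]{Pan}, \cite[Ch.~14]{Tal}. Let $(c_\theta)_{\theta\in\mathbb N^r}$ be the cascade weights with parameters $\zeta_1,\dots,\zeta_r$. Two samples branch at level $\theta^1\wedge\theta^2=l$ with probability $\zeta_{l+1}-\zeta_l$. Attach independent marks to the vertices of the tree, identically distributed within each level. Let $Y_r(\theta)$ be an integrable function of the marks from the root to $\theta$, with $\E e^{Y_r}<\infty$. Put $Y_{l-1}=\zeta_l^{-1}\log\E_le^{\zeta_lY_l}$, where $\E_l$ integrates the mark at level $l$. Given the root mark, the following hold.
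\begin{itemize}
\item The variable $\log\sum_\theta c_\theta e^{Y_r(\theta)}$ has mean $Y_0$, and its variance is bounded in terms of the $\zeta_l$.
\item Tilting the weights by $e^{Y_r}$ does not change the law of the array $(\theta^i\wedge\theta^{i'})$.
\item Under the tilted law and given this array, the marks on the sampled branches are generated successively with densities $e^{\zeta_l(Y_l-Y_{l-1})}$, independently after branching.
\end{itemize}
If $Y_r$ is a sum of functions of independent families of marks, the recursion is additive and these densities factorize.

All cascade arrays can be realized from one array $(T_{ii'})_{i\ne i'}$ with uniform entries, by setting $\theta^i\wedge\theta^{i'}=l$ when $T_{ii'}\in[\zeta_l,\zeta_{l+1})$. For a nondecreasing path with $0\preceq\pi\preceq D$, let $\mathcal L_\pi$ be the law of the array with diagonal $D$ and off-diagonal entries $\pi(T_{ii'})$. It is weakly continuous in $\pi\in L^1$.

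\emph{(F2) Perturbation and synchronization} \cite[Secs.~5--6]{Potts}, \cite[Sec.~5]{Vec}, \cite[Chs.~2--3]{Pan}. Consider systems with uniformly bounded spins and constant self-overlap $D_K\to D$. There are centered Gaussian fields $\mathfrak h_v(W)$, $v\in[0,3]^{\mathbb N}$, whose covariance is a function of the overlap that is bounded and Lipschitz uniformly in $v$, with the following property.

Add an independent term $K^{3/8}\mathfrak h_v$ to the Hamiltonian, and suppose that $\E|\log\mathcal Z-\E\log\mathcal Z|\le c\sqrt K$ for all $v$. Let $\delta_K(v)\ge0$ be the error in the matrix Ghirlanda--Guerra identities, summed over a countable determining family with summable weights. Then the average of $\delta_K(v)$ over uniform $v\in[1,2]^{\mathbb N}$ tends to zero. Along any sequence of systems whose error tends to zero, every limit law of the overlap array is of the form $\mathcal L_\pi$. The perturbation changes $\E\log\mathcal Z$ by $O(K^{3/4})$.

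\emph{(F3) Removing a type constraint} \cite[Lemma 2 and (48)]{Potts}. Fix the vectors $w_{ab}$. For a table $\mathbf n$ of counts on $\mathcal A\times\mathcal B$ with total $k$, fix $a_1,\dots,a_k$ with the corresponding marginal counts. Let $\mathcal T(\mathbf n)$ be the set of sequences $(b_i)$ with joint counts $\mathbf n$. We denote its elements by $W$, with spins $w_i=w_{a_ib_i}$ and weight $\hat p(W)=\prod_i\hat p(b_i)$. Let $\eta_i(\theta)$ be independent Gaussian fields with covariance $h_{\theta\wedge\theta'}$. If $k\to\infty$ and $\mathbf n/k\to\nu$, then
\begin{equation}
\psi_{\mathbf n}(h):=\frac1k\E\log\sum_\theta c_\theta\sum_{W\in\mathcal T(\mathbf n)}\hat p(W)\,e^{\sum_i(w_i^T\eta_i(\theta)-w_i^Th_rw_i/2)}\longrightarrow\psi(h).\label{F3}
\end{equation}
The cited lemma is applied for each $a$ to the field $(w_{ab}^T\eta)_b$. The factors that depend only on the type are absorbed in $\lambda$. By Gaussian interpolation and (F1), both sides are Lipschitz in the covariance path for the $L^1$ norm, uniformly in $k$. Hence the conventions of \cite{Potts} at the two ends of the path are immaterial. Bounded monotone paths are precompact in $L^1$, so (\ref{F3}) is uniform over uniformly bounded $h$.

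We also need a version of the usual continuity argument for cavity averages.

\begin{lemma}\label{cav}
Let $z(\cdot)$ be a random field of fixed dimension. Suppose that under $\E\la\cdot\ra$, given a uniformly bounded overlap array $R$, its values at the replicas are centered Gaussian with covariance $R$. Let $\mathsf U$ be an independent random continuous function with $-c(\omega^2+|z|^2)\le\mathsf U(z)\le0$, where $\omega$ has all moments. Let $\la\cdot\ra'$ be the measure tilted by $e^{\mathsf U(z)}$.

(a) Each moment of $\log\la e^{\mathsf U}\ra$, and each moment of $|z|$ under $\E\la\cdot\ra'$, is bounded independently of $\la\cdot\ra$.

(b) Let $F$ depend on the randomness of $\mathsf U$ and, continuously, on finitely many overlaps and field values, with polynomial growth in $(\omega,z)$. If $R$ converges in law along a sequence of systems, then $\E\la F\ra'$ has a limit that depends only on the limit law.

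(c) Let $Y_K$ be any random functions with $\sup_K\E\la Y_K^2\ra<\infty$, whose values at the replicas converge in law to $(Y^i)_{i\ge1}$. Then
\[
\liminf_K\E\log\la e^{Y_K}\ra\ge\mathfrak L(Y):=\E\log\lim_n\frac1n\sum_{i\le n}e^{Y^i}.
\]
If $\sup_K\E\la e^{2Y_K}\ra<\infty$, then $\E\log\la e^{Y_K}\ra\to\mathfrak L(Y)$.
\end{lemma}
\begin{proof}
(a) Jensen's inequality gives $0\le-\log\la e^{\mathsf U}\ra\le\vartheta:=\la|\mathsf U|\ra$. So the tilted density is at most $e^\vartheta$. Since $\log^j(e^j+x)$ is concave in $x\ge0$,
\[
\epsilon^j\la|z|^{2j}\ra'\le\big(\vartheta+\log(e^j+\la e^{\epsilon|z|^2}\ra)\big)^j.
\]
The right side has bounded expectation for small $\epsilon$.

(b) By (a) we may assume that $F$ is bounded. If it involves $n$ replicas, the denominator of $\la F\ra'$ is $\la e^{\mathsf U}\ra^n$. We have $\mathbb P(\la e^{\mathsf U}\ra<\delta)\le\E\vartheta/\log(1/\delta)$. Approximate $\max(x,\delta)^{-n}$ uniformly on $[0,1]$ by a polynomial. This reduces the claim to bounded continuous functions of finitely many untilted replicas.

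(c) The variable $\la e^{\min(Y_K,n)}\ra$ converges in law, by the method of moments. Its logarithm lies between $\la\min(Y_K,n)\ra$ and $n$, so it is uniformly integrable. Letting $n\to\infty$ gives the inequality. Under the extra assumption, truncation changes $\la e^{Y_K}\ra$ by $O(e^{-n})$ in $L^1$. So $\la e^{Y_K}\ra$ converges in law, and its logarithm lies between $\la Y_K\ra$ and $\la e^{Y_K}\ra$.
\end{proof}

For a step path, we realize a field with covariance law $\mathcal L_\pi$ on the cascade by including in the state an independent $\mathcal N(0,D-Q_r)$ vector. Integrating this vector is the step $l=r+1$ of (\ref{rec}). Thus (F1) gives $\E\log\la e^U\ra=V(\pi)$ for this system.

\section{Proof of Theorem \ref{main}}\label{apmain}
Fix $\nu_K\to\nu\in\Gamma$.

\subsection{Removing the Planted Signal}
Let $C_K$ and $A_K$ be the matrices defined by $\nu_K$. Since $p$ is positive, $C_K$ has the same range as $C$ for large $K$, so $A_K\to A$. On the type class, the vectors $w_k=\hat x_k-A_Kx_k$ satisfy $\sum_kw_kx_k^T=0$. The Gaussian process $W\mapsto z_\mu(W)$ is therefore independent of $z_\mu(\mathbf X)$. Without changing the law of $\mathcal Z_K(\nu_K)$, we may write the $\mu$th term of $\mathcal H$ as
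\[
u\Big(z_\mu(\hat{\mathbf X})-A_Kz_\mu(\mathbf X)+A_KC_K^{1/2}\mathsf g_\mu,\ \varphi(C_K^{1/2}\mathsf g_\mu,C_K^{1/2}\mathsf g'_\mu,\xi_\mu)\Big),
\]
where $\mathsf g_\mu,\mathsf g'_\mu$ are new independent standard Gaussian vectors.

By Lemma \ref{cav}(a), deleting one observation changes the log partition function by a variable with bounded moments. The martingale differences obtained by revealing the observations one at a time therefore have bounded moments. Burkholder's inequality gives
\begin{equation}
\E\big|\log\mathcal Z_K(\nu_K)-KF_K(\nu_K)\big|^j\le c_jK^{j/2}\qquad(j\ge2).\label{burk}
\end{equation}
This is uniform over the types whose first marginal is near $p$. We may also take $N=N_K=\lfloor\gamma K\rfloor$, at a cost of $o(1)$ in $F_K$.

Next, replace $(A_K,C_K)$ by $(A,C)$ in one observation at a time. By Jensen's inequality, the cost of one replacement is at most the sum of the mean absolute differences of the two terms under the two Gibbs measures. As a function of $(z_\mu(\hat{\mathbf X}),z_\mu(\mathbf X))$, this difference grows at most quadratically. By (A1) and (A2), it tends to zero locally uniformly, almost surely. Lemma \ref{cav}(a) shows that each replacement costs $o(1)$, uniformly in $\mu$. It thus suffices to study
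\begin{equation}
\mathcal Z^\circ_K=\sum_{W\in\mathcal T(\mathbf n_K)}\hat p(W)\exp\sum_{\mu\le N}U_\mu(z_\mu(W)),\label{red}
\end{equation}
where $\mathbf n_K=K\nu_K$, the spins are the $w_{ab}$ of (\ref{AwD}), and the $U_\mu$ are i.i.d.\ copies of $U$ independent of $G$. The self-overlap is a constant $D_K\to D$.

Finally, $\mathbf n_K$ may be replaced by any table with total $K$ that equals $K\nu+o(K)$. Indeed, after reordering the sites, each configuration of either class is within Hamming distance $o(K)$ of one in the other class. For such a pair, $\sum_\mu|z_\mu(W)-z_\mu(W')|^2\le o(1)\|G\|_{\rm op}^2$. A function $f\le0$ with $\nabla^2f\succeq-c_0I$ satisfies
\begin{equation}
|\nabla f|^2\le2c_0|f|,\label{grad}
\end{equation}
as one sees by evaluating it at $x+\nabla f(x)/c_0$. By (\ref{grad}), (A2) and the Cauchy--Schwarz inequality, the largest change of the exponent over all such pairs has mean $o(K)$. The weights change by factors $e^{o(K)}$, and the Hamming balls have $e^{o(K)}$ points. So $\E\log\mathcal Z_K^\circ$ changes by $o(K)$. From now on, $\mathbf n_K$ is supported on the support of $\nu$, and each entry is within $1$ of the corresponding entry of $K\nu$.

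\subsection{Upper Bound}
Fix a step path $h$, and let $S(h)$ be the supremum in (\ref{dual}). For $t\in[0,1]$, let $N(t)$ be a Poisson variable with mean $\gamma Kt$. Give the pair $(W,\theta)$ the weight $c_\theta\hat p(W)$ times the exponential of
\[
\sum_{\mu\le N(t)}U_\mu(z_\mu(W))+\sum_{k\le K}\Big(\sqrt{1-t}\,w_k^T\eta_k(\theta)-\frac{1-t}2w_k^Th_rw_k\Big)+K^{3/8}\mathfrak h_v(W).
\]
Let $\phi_v(t)$ be the expected log partition function divided by $K$. Uniformly in $v$, we have $\phi_v(1)=F_K(\nu_K)+o(1)$, and $\phi_v(0)\to\psi(h)$ by (F3). Differentiating the Poisson law and integrating by parts in $\eta$ gives
\begin{equation}
\phi_v'(t)=\gamma\,\E\log\la e^{U(z(W))}\ra+\tfrac12\E\la\Tr(h_{\theta^1\wedge\theta^2}R_{12})\ra,\label{der}
\end{equation}
where $(U,z)$ is a new observation. This derivative is uniformly bounded.

The concentration hypothesis of (F2) holds, as we see by adding the contributions of the independent sources of randomness. The observations and their Poisson number contribute $O(\sqrt K)$, by the argument for (\ref{burk}). The root fields and the perturbation contribute $O(\sqrt K)$, by Gaussian concentration. The cascade weights and the other fields contribute $O(1)$, by (F1). Hence the error $\delta_K$ tends to zero on average over $(t,v)$.

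Take any sequence $(t_K,v_K)$ along which $\delta_K\to0$. Pass to a subsequence on which the overlap array and $\theta^1\wedge\theta^2$ converge jointly in law. The array has a limit law $\mathcal L_\pi$. Choose $\pi_j\in\Pi_D$ with $\pi_j\to\pi$ in $L^1$. By Lemma \ref{cav}(c), the first term of (\ref{der}) tends to $\gamma\lim_jV(\pi_j)$.

By (F1), the event $\{\theta^1\wedge\theta^2\ge l\}$ has probability $1-\zeta_l$. With $h_{-1}=0$, the function $\Tr((h_l-h_{l-1})\pi(\cdot))$ is nondecreasing. In the limit we therefore have
\[
\E\Big[\mathbf 1_{\{\theta^1\wedge\theta^2\ge l\}}\Tr\big((h_l-h_{l-1})R_{12}\big)\Big]\le\int_{\zeta_l}^1\Tr\big((h_l-h_{l-1})\pi(s)\big)\,ds.
\]
Summing over $l$ bounds the limit of the second term of (\ref{der}) by $\frac12(h,\pi)$. Thus $\limsup\phi'_{v_K}(t_K)\le S(h)$ for every such sequence. Integrating over $(t,v)$ gives
\begin{equation}
\limsup_KF_K(\nu_K)\le\inf_h\{\psi(h)+S(h)\}\le\Phi(\nu).\label{ub}
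\end{equation}
For the last inequality, take $h=\gamma P_\pi$ with $\pi\in\Pi_D$. By (\ref{tangent}), the supremum $S(h)$ is then attained at $\pi$.

\subsection{Lower Bound}
Fix a large integer $k$. The table $\mathbf n=\mathbf n_{K+k}-\mathbf n_K$ is nonnegative and equals $k\nu+O(1)$. Its self-overlap is $D'=D+O(1/k)$. We have $\mathcal T(\mathbf n_{K+k})\supseteq\mathcal T(\mathbf n_K)\times\mathcal T(\mathbf n)$. Put $k'=N_{K+k}-N_K=\gamma k+O(1)$.

\emph{The increment.} Let $a_K(v)$ be the expected logarithm of (\ref{red}) with the perturbation added, and let $\la\cdot\ra$ be its Gibbs measure. Restrict the system of size $K+k$ to the product set, and replace its perturbation by that of the system of size $K$. The two covariances differ by $O(K^{-1/4})$, so Gaussian interpolation shows that the replacement costs $o(1)$. Hence, uniformly in $v$,
\[
a_{K+k}(v)-a_K(v)\ge\E\log\la e^{Y_K}\ra-o(1),
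\]
where, with $z_\mu=z_\mu(W)$,
\begin{align*}
Y_K(W)&=\log\sum_{\varepsilon\in\mathcal T(\mathbf n)}\hat p(\varepsilon)\exp\Big(\sum_{\mu\le N+k'}U_\mu(\tilde z_\mu)-\sum_{\mu\le N}U_\mu(z_\mu)\Big),\\
\tilde z_\mu&=\sqrt{\tfrac K{K+k}}\Big(z_\mu+K^{-1/2}\sum_{i\le k}g_{\mu,K+i}\,\varepsilon_i\Big).
\end{align*}
Write $m_\mu=\nabla U_\mu(z_\mu)$, and use superscripts for replicas. Define
\[
\hat P_{ii'}=\frac1N\sum_{\mu\le N}m_\mu^i(m_\mu^{i'})^T,\qquad\hat H=\frac1N\sum_{\mu\le N}\nabla^2U_\mu(z_\mu),\qquad\hat s=\frac1N\sum_{\mu\le N}z_\mu^Tm_\mu .
\]
All moments of $z_\mu$ and $m_\mu$ under $\E\la\cdot\ra$ are bounded, by Lemma \ref{cav}(a) and (\ref{grad}). Expand each $U_\mu$ with $\mu\le N$ to second order. The third-order remainders sum to $O(K^{-1/2})$ in $L^2$. The new columns of $G$ are independent of $\la\cdot\ra$, so replacing $g_{\mu,K+i}g_{\mu,K+i'}$ by its mean also costs $O(K^{-1/2})$. Up to an error that vanishes in $L^2(\E\la\cdot\ra)$, we obtain
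\begin{equation}
Y_K=\log\sum_{\varepsilon\in\mathcal T(\mathbf n)}\hat p(\varepsilon)e^{\sum_i\varepsilon_i^T\hat\eta_i}+\sum_{N<\mu\le N+k'}U_\mu(z_\mu)+\frac{\gamma k}2\big(\Tr(D'\hat H)-\hat s\big),\label{Y}
\end{equation}
where $\hat\eta_i=K^{-1/2}\sum_{\mu\le N}g_{\mu,K+i}m_\mu$. Given the system of size $K$, the $\hat\eta_i$ and the new $z_\mu$ are independent Gaussian fields. Their covariances are $(N/K)\hat P$ and $R$. In particular, $Y_K$ is bounded in $L^2$, and $\E\log\la e^{Y_K}\ra$ is bounded below uniformly in $K$ and $v$.

\emph{The limiting arrays.} Apply (F2) to the system with observations $1$ and $2$ deleted. Its error is $o(1)$ on a set of $v$ whose probability tends to one. By the uniform lower bound, we can choose $v_K$ in this set such that $\E\log\la e^{Y_K}\ra$ is at most its average over $v$, up to $o(1)$, along a subsequence realizing the lower limit of this average. (There is nothing to prove if that limit is infinite.) Pass to a further subsequence on which $\mathbf n$ and $k'$ are constant and the overlap array of the deleted system converges to some $\mathcal L_\pi$.

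Choose $\pi_j\in\Pi_D$ with $\pi_j\to\pi$ in $L^1$. By Proposition \ref{conc}(b), $P_{\pi_j}=\rho_j(\Tr\pi_j)$ for matrix-valued functions $\rho_j$ that are bounded and Lipschitz uniformly in $j$. By the Arzel\`a--Ascoli theorem, we may assume that $\rho_j\to\rho$ uniformly. We claim that under $\E\la\cdot\ra$ the overlap array converges to $\mathcal L_\pi$, and that
\begin{equation}
\hat P_{12}-\rho(\Tr R_{12})\to0,\qquad(\hat P_{11},\hat H,\hat s)\to(\bar P,\bar H,\bar s)\qquad\text{in }L^2.\label{claim}
\end{equation}
Here $\bar P,\bar H,\bar s$ are deterministic, and $\bar P$ is the limit of the last matrices $P_{r+1}$ of the paths $\pi_j$.

To prove this, note that $\la\cdot\ra$ is the deleted system tilted by two observations. By Lemma \ref{cav}(b), limits of averages involving the overlaps and these two observations can be computed on the cascade of $\pi_j$, followed by $j\to\infty$. On the cascade, (F1) shows that tilting preserves the overlap law. It also shows that the two observations are independent given the branching levels, and that each follows the chain $(X_l)$ along each branch.

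The sequence $\nabla f_l(X_l)$ is a martingale, as one sees by differentiating (\ref{rec}). Hence the conditional mean of $m_\mu^1(m_\mu^2)^T$ given $\theta^1\wedge\theta^2=l$ is $P_l$. Put $e_\mu=m_\mu^1(m_\mu^2)^T-\rho(\Tr R_{12})$. By symmetry between the observations,
\[
\E\la|\hat P_{12}-\rho(\Tr R_{12})|^2\ra=\E\la\Tr(e_1^Te_2)\ra+O(1/N)\longrightarrow\lim_j\int_0^1|(\rho_j-\rho)(\Tr\pi_j(t))|^2dt=0.
\]
The same computation with one replica shows that the means of $\hat P_{11},\hat H,\hat s$ converge and that their variances vanish. This proves the claim. The matrices $\bar P$ and $\bar H$ are bounded independently of $k$.

Gaussian integration by parts gives
\[
\E\la\hat s\ra=\E\la\Tr(D_K(\hat H+\hat P_{11}))\ra-\E\la\Tr(R_{12}^T\hat P_{12})\ra.
\]
By (\ref{claim}), it follows that
\begin{equation}
\bar s=\Tr\big(D(\bar H+\bar P)\big)-\lim_j(P_{\pi_j},\pi_j).\label{ibp}
\end{equation}

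\emph{Evaluation.} By (\ref{claim}), the values of (\ref{Y}) at the replicas converge in law to a sequence $Y$. In this limit, the fields $\hat\eta_i$ have off-diagonal covariance $\gamma\rho(\Tr\pi(T))$ and diagonal $\gamma\bar P$. The same sequence is the limit of the cascade versions with covariances $\gamma P_{\pi_j}$, diagonal $\gamma P_{r+1}$, and $\pi_j$, diagonal $D$. These versions have bounded exponential moments.

Apply the inequality of Lemma \ref{cav}(c) to $Y_K$, and its convergence statement to the cascades. On a cascade, integrating the excess covariance $\gamma(P_{r+1}-P_r)$ multiplies the sum over $\varepsilon$ by $\exp(\frac{\gamma k}2\Tr(D'(P_{r+1}-P_r)))$. By the additivity in (F1),
\[
\liminf_K\E\log\la e^{Y_K}\ra\ge\lim_j\big[k\psi_{\mathbf n}(\gamma P_{\pi_j})+k'V(\pi_j)\big]+\frac{\gamma k}2\big(\Tr(D'(\bar H+\bar P))-\bar s\big).
\]
Now use (\ref{ibp}), the estimates $D'=D+O(1/k)$ and $k'=\gamma k+O(1)$, and the uniform convergence in (F3). The right side is at least $k\Phi(\nu)-o(k)$. Summing the increments of the $v$-average of $a_K$, and then letting $k\to\infty$, gives $\liminf_KF_K(\nu_K)\ge\Phi(\nu)$. Together with (\ref{ub}), this proves $F_K(\nu_K)\to\Phi(\nu)$ and (\ref{dual}).

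\subsection{Summing over Types}
The convergence holds along every sequence $\nu_K\to\nu$, so a diagonal argument shows that $\Phi$ is continuous. The type of $\mathbf X$ tends to $p$ almost surely. There are polynomially many joint types, so (\ref{burk}) with $j$ large and a union bound give
\begin{equation}
\max_{\nu'}\big|K^{-1}\log\mathcal Z_K(\nu')-\Phi(\bar\nu')\big|\to0\quad\text{in probability}.\label{unif}
\end{equation}
Here $\nu'$ ranges over the joint types compatible with $\mathbf X$, and $\bar\nu'$ is the nearest point of $\Gamma$. These types approximate every point of $\Gamma$. Summing over them proves (\ref{formula}) in probability. Finally, $K^{-1}\log\mathcal Z_K$ is bounded above by a constant and below by the value of $K^{-1}\mathcal H$ at a fixed configuration. It is therefore bounded in $L^2$, and the convergence holds in $L^1$.\hfill$\square$

\section{Proof of Proposition \ref{conc}}\label{apconc}
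We condition on $U$ and average over it at the end. All $f_l$ are nonpositive and have at most quadratic growth. As in Lemma \ref{cav}(a), the tilted kernels in (\ref{rec}) have moments of polynomial growth in $x$. By induction, all derivatives of the $f_l$ have polynomial growth, which justifies the differentiations below.

Write $\Sigma=Q_l-Q_{l-1}$. Let $\la\cdot\ra$ be the law of $\mathsf g$ with density proportional to $\exp(\zeta_lf_l(x+\Sigma^{1/2}\mathsf g)-|\mathsf g|^2/2)$. Then
\[
\nabla f_{l-1}=\la\nabla f_l\ra,\qquad\nabla^2f_{l-1}=\la\nabla^2f_l\ra+\zeta_l\operatorname{Cov}(\nabla f_l).
\]
Together with Pr\'ekopa's theorem, this gives $-c_0I\preceq\nabla^2f_l\preceq0$, where $c_0$ bounds the Hessian of $u$. With $H=\nabla^2f_l$, the Brascamp--Lieb inequality \cite{BL} reads
\begin{equation}
\Var(F)\le\big\la\nabla F^T\Sigma^{1/2}(I-\zeta_l\Sigma^{1/2}H\Sigma^{1/2})^{-1}\Sigma^{1/2}\nabla F\big\ra.\label{BL}
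\end{equation}

\emph{Part (b).} Since $\nabla f_l(X_l)$ is a martingale, $P_l-P_{l-1}$ is an expected conditional covariance. Applying (\ref{BL}) to each coordinate of $\nabla f_l$ bounds its trace by $c_0^2\Tr\Sigma$. By (\ref{grad}) and Jensen's inequality, $\Tr P_0\le2c_0|V(\pi)|\le2c_0\E|U(D^{1/2}\mathsf g)|$.

\emph{Part (a).} Inserting a level with zero increment changes neither $V$ nor $P_\pi$. So we may assume that $\pi$ and $\pi'$ use the same partition. Add $(l+1)\delta I$ to $Q_l$ and $Q'_l$ for $0\le l\le r+1$. By continuity as $\delta\downarrow0$, it suffices to treat the case where all increments are positive definite.

Put $B_l=Q_l'-Q_l$, so that $B_{-1}=B_{r+1}=0$. Let $f_l^\epsilon$ solve (\ref{rec}) for the matrices $Q_l+\epsilon B_l$, and let dots denote derivatives at $\epsilon=0$. We will show that
\begin{equation}
\dot f_{-1}(0)=-\frac12\sum_{l=0}^r(\zeta_{l+1}-\zeta_l)\,\E\big[\nabla f_l(X_l)^TB_l\nabla f_l(X_l)\,\big|\,U\big],\qquad\ddot f_{-1}(0)\le0.\label{goal}
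\end{equation}
The second statement applies at every point of the segment from $\pi$ to $\pi'$. So (\ref{goal}) implies concavity and (\ref{tangent}).

A \emph{jet} is a triple $J=(f,f^{(1)},f^{(2)})$ of functions of $x$, regarded as the expansion $f+\epsilon f^{(1)}+\epsilon^2f^{(2)}/2$. Call it concave if
\[
q_J(x,v):=f^{(2)}+2v^T\nabla f^{(1)}+v^T\nabla^2f\,v\le0\qquad\text{for all }x,v\in\mathbb R^d.
\]
At level $l$, write $B=B_l$, $m=\nabla f_l$, $H=\nabla^2f_l$ and $\mathcal D_B=\frac12\Tr(B\nabla^2)$. For $\zeta\ge0$, define
\[
\kappa_\zeta=\mathcal D_Bf_l+\tfrac\zeta2m^TBm,\qquad\mathcal G_\zeta=\mathcal D_B+\zeta\,m^TB\nabla,
\]
and the corrected jet
\[
J_{l,\zeta}=\big(f_l,\ \dot f_l+\kappa_\zeta,\ \ddot f_l+2\mathcal G_\zeta\dot f_l+\mathcal G_\zeta\kappa_\zeta\big).
\]
The identity $\mathcal D_B(Fe^{\zeta f_l})=(\mathcal G_\zeta F+\zeta\kappa_\zeta F)e^{\zeta f_l}$ shows that, through second order in $\epsilon$,
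\begin{equation}
e^{\zeta J_{l,\zeta}}=\big(1+\epsilon\mathcal D_B+\tfrac12\epsilon^2\mathcal D_B^2\big)e^{\zeta f_l^\epsilon}.\label{jet}
\end{equation}
The jet $J_{r+1,1}=(U,0,0)$ is concave. We propagate concavity by two alternating steps.

\emph{Step 1: from $J_{l,\zeta_l}$ to $J_{l-1,\zeta_l}$.} Let $\zeta=\zeta_l>0$ and $J=J_{l,\zeta}=(f_l,f^{(1)},f^{(2)})$. The function $e^{\zeta f_{l-1}^\epsilon}$ is the Gaussian convolution of $e^{\zeta f_l^\epsilon}$ with covariance $\Sigma+\epsilon(B_l-B_{l-1})$. By the heat equation, this convolution agrees through second order with convolution of covariance $\Sigma$ composed with $\exp(\epsilon\mathcal D_{B_l}-\epsilon\mathcal D_{B_{l-1}})$. All these operators commute. By (\ref{jet}), $e^{\zeta J_{l-1,\zeta}}$ is thus the convolution of $e^{\zeta J}$ with the fixed covariance $\Sigma$. In other words,
\begin{equation}
J_{l-1,\zeta}=\big(f_{l-1},\ \la f^{(1)}\ra,\ \la f^{(2)}\ra+\zeta\Var(f^{(1)})\big).\label{step1}
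\end{equation}
Differentiating in $x$ gives
\[
q_{J_{l-1,\zeta}}(x,v)=\la q_J(\cdot,v)\ra+\zeta\Var\big(f^{(1)}+v^T\nabla f_l\big).
\]
Put $\ell=\nabla f^{(1)}+Hv$. By (\ref{BL}), the last term is at most
\[
\Big\la\max_{y\in\mathbb R^d}\big\{2\ell^T\Sigma^{1/2}y+y^T\Sigma^{1/2}H\Sigma^{1/2}y-|y|^2/\zeta\big\}\Big\ra.
\]
Consequently,
\[
q_{J_{l-1,\zeta}}(x,v)\le\Big\la\max_y\big\{q_J(\cdot,v+\Sigma^{1/2}y)-|y|^2/\zeta\big\}\Big\ra,
\]
which is nonpositive if $J$ is concave. For $\zeta=0$, the same commutation argument applies to $f_l^\epsilon$ itself. It gives (\ref{step1}) without the variance, and concavity is preserved by averaging.

\emph{Step 2: from $J_{l,\zeta_{l+1}}$ to $J_{l,\zeta_l}$.} Let $\zeta'=\zeta_{l+1}$, $\tau=\zeta_{l+1}-\zeta_l$ and $J'=J_{l,\zeta'}=(f_l,f^{(1)},f^{(2)})$. Put $v_0=Bm$ and $n=\frac12m^TBm$. Then
\[
\kappa_{\zeta_l}=\kappa_{\zeta'}-\tau n,\qquad\mathcal G_{\zeta_l}=\mathcal G_{\zeta'}-\tau v_0^T\nabla,\qquad\nabla n=Hv_0.
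\]
Since $\nabla^2n=HBH+(v_0^T\nabla)H$, we also have $\mathcal G_{\zeta'}n=\frac12\Tr(BHBH)+v_0^T\nabla\kappa_{\zeta'}$. Substitution yields
\begin{equation}
J_{l,\zeta_l}=\Big(f_l,\ f^{(1)}-\tau n,\ f^{(2)}-2\tau v_0^T\nabla f^{(1)}+\tau^2v_0^THv_0-\frac\tau2\Tr(BHBH)\Big).\label{step2}
\end{equation}
Therefore
\[
q_{J_{l,\zeta_l}}(x,v)=q_{J'}(x,v-\tau v_0)-\frac\tau2\Tr(BHBH).
\]
The trace equals $|(-H)^{1/2}B(-H)^{1/2}|^2\ge0$, so concavity is again preserved.

After the last step, $J_{-1,0}=(f_{-1},\dot f_{-1},\ddot f_{-1})$ is concave. Taking $v=0$ gives $\ddot f_{-1}\le0$. Following the middle entries through (\ref{step1}) and (\ref{step2}) gives the first statement of (\ref{goal}).\hfill$\square$

\section{Proof of Proposition \ref{err}}\label{aperr}
Fix $\delta>0$. By continuity, $\Phi$ is bounded away from its maximum at distance at least $\delta$ from $\arg\max\Phi$. By (\ref{unif}), the corresponding types carry an exponentially small fraction of $\mathcal Z_K$ with probability tending to one. This proves (a).

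Let $\mathcal H^*(\nu')$ be the maximum of $\mathcal H$ over a type class, and let $\mathcal Z_{K,s}$ be the partition function of $s\mathcal H$. Then
\[
\mathcal H^*(\nu')\le s^{-1}\log\mathcal Z_{K,s}(\nu')\le\mathcal H^*(\nu')+s^{-1}K\log|\mathcal B|,
\]
and the middle term is nonincreasing in $s$. By Theorem \ref{main}, $\Phi_s/s$ decreases to a limit $e$ with the stated uniform error. In particular, $e$ is continuous. Applying (\ref{unif}) for fixed $s$ and then letting $s\to\infty$ gives
\[
\max_{\nu'}|K^{-1}\mathcal H^*(\nu')-e(\bar\nu')|\to0\quad\text{in probability}.
\]
This implies (b).\hfill$\square$

\section{Proof of Proposition \ref{rsb}}\label{aprsb}
We turn the classical negative-entropy objection to R-S solutions into a contradiction. Take $\hat p\equiv1$, which shifts $\mathcal F$ and $\mathcal F_{\rm RS}$ by the same constant. Let $\Phi_\beta$ and $e$ refer to the base metric $u=-|y-z|^2/2$.

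Suppose that $\mathcal F=\mathcal F_{\rm RS}$ along a sequence $\beta\to\infty$. Let $\nu=\nu_\beta$ maximize $\Phi_\beta$. The minimum of $\mathcal P_\nu$ over the compact set of constant paths lies between $\Phi_\beta(\nu)=\mathcal F$ and $\mathcal F_{\rm RS}$. So $\Phi_\beta(\nu)=\mathcal P_\nu(Q)$ for some constant path $Q$. Along a subsequence, $\nu_\beta$ converges to a maximizer of $e$.

\emph{The limiting type is not deterministic.} If $b$ is a function of $a$ under a law $\nu'$, the law of large numbers gives
\[
e(\nu')=-\frac\gamma2\Big(d\alpha\sigma^2+\sum_{a,b}\nu'(a,b)|a-b|^2\Big).
\]
Among such laws this is largest for $b=a$. We show that $b=a$ does not maximize $e$ either.

Choose a symbol $x'_k\ne x_k$ as a function of $x_k$. Changing $x_k$ to $x_k'$ for all $k$ in a set $\mathcal I$ increases the metric by at least $\sum_{k\in\mathcal I}(t_k-\|G\|_{\rm op}^2/K)$, where
\[
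t_k=\sqrt{\alpha\sigma^2/K}\sum_\mu g_{\mu k}\,\xi_\mu^T(x'_k-x_k).
\]
Given $\mathbf X$ and the noise, the $t_k$ are independent centered Gaussians whose variances tend to $2\gamma\alpha\sigma^2$. Take $\mathcal I=\{k:t_k>(1+\sqrt\gamma)^2+1\}$. The gain is then of order $K$ with probability tending to one. By Proposition \ref{err}(b), $b=a$ is not a maximizer.

Hence there are $a$, $b\ne b'$ and $\delta>0$ such that $\nu_\beta(a,b)\ge\delta$ and $\nu_\beta(a,b')\ge\delta$ for all large $\beta$ in the subsequence.

\emph{Two optimality conditions.} Put $\Omega=\Delta+D$ and $\chi=\beta(D-Q)$. By (\ref{Pg}),
\begin{equation}
h:=\gamma P_0=\gamma\beta^2(I+\chi)^{-1}(\Delta+Q)(I+\chi)^{-1}.\label{h}
\end{equation}
With $\eta\sim\mathcal N(0,h)$, define
\begin{align*}
f(t)&=\inf_\lambda\Big\{\sum_ap(a)\E\log\sum_be^{t\,w_{ab}^T\eta+\lambda_{ab}}-\sum_{a,b}\nu(a,b)\lambda_{ab}\Big\},\\
\ell(\chi)&=\log\det(I+\chi)-\Tr\big(\chi(I+\chi)^{-1}\big),\\
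\Theta(s,t)&=\max_{0\preceq\chi'\preceq\beta D}\Big\{-\frac{t^2}{2s\beta}\Tr(h\chi')-\frac{s\gamma\beta}2\Tr\big((I+\chi')^{-1}\Omega\big)-\frac\gamma2\ell(\chi')\Big\}.
\end{align*}
The function $f$ is convex, and $f(t)=\psi(t^2h)+\frac{t^2}2\Tr(hD)$. The function $\ell$ is nonnegative, vanishes only at $0$, and tends to infinity with $|\chi|$.

For $0<s\le1$, the inequality $(\sum y_i)^s\le\sum y_i^s$ gives $s\Phi_\beta\le\Phi_{s\beta}$. Apply (\ref{dual}) at $s\beta$ with the constant path $t^2h$. By (\ref{tangent}), replacing a path by its average does not decrease $V$, so the supremum may be taken over constant paths. Writing these as $D-\chi'/(s\beta)$ and using (\ref{Vg}), we get
\begin{equation}
s\Phi_\beta(\nu)\le f(t)+\Theta(s,t)\qquad(0<s\le1,\ t>0),\label{st}
\end{equation}
with equality at $s=t=1$.

On constant paths, the second derivative of $V$ in a direction $B\ne0$ is
\[
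-\Tr(B\Lambda_0^{-1}BP_0)-\tfrac12\Tr(B\Lambda_0^{-1}B\Lambda_0^{-1})<0.
\]
Thus $\chi$ is the unique maximizer in $\Theta(1,1)$. By Danskin's theorem, at $(1,1)$,
\[
\partial_t\Theta=-\beta^{-1}\Tr(h\chi),\qquad(\partial_s+\partial_t)\Theta=\Theta+\tfrac\gamma2\ell(\chi).
\]
In (\ref{st}), first let $t\uparrow1$ with $s=1$, and then let $s=t\uparrow1$. With $f'_-$ the left derivative, this gives
\begin{equation}
f'_-(1)\le\beta^{-1}\Tr(h\chi),\qquad\tfrac\gamma2\ell(\chi)\le f(1)-f'_-(1).\label{opt}
\end{equation}

\emph{The contradiction.} Let $f_\infty$ be defined like $f(1)$, with a maximum over $b$ in place of $\log\sum_b\exp$. For real numbers $y_b$,
\[
0\le\log\sum_be^{y_b}-\max_by_b\le\min\Big\{\log|\mathcal B|,\ \sum_{b_1\ne b_2}e^{-|y_{b_1}-y_{b_2}|}\Big\}.
\]
Bounding the Gaussian densities of the differences gives, for $\frac12\le t\le1$,
\[
0\le f(t)-tf_\infty\le\epsilon:=\min\{\log|\mathcal B|,\ c\,\lambda_{\min}(h)^{-1/2}\}.
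\]
By convexity, $f'_-(1)\ge2(f(1)-f(\frac12))\ge f_\infty-2\epsilon$. So (\ref{opt}) implies
\begin{equation}
f_\infty-2\epsilon\le\beta^{-1}\Tr(h\chi),\qquad\tfrac\gamma2\ell(\chi)\le3\epsilon.\label{last}
\end{equation}
The second inequality shows that $\chi$ stays bounded. Since $\alpha\sigma^2I\preceq\Delta+Q\preceq cI$, all eigenvalues of (\ref{h}) are of order $\beta^2$. Hence $\epsilon\to0$, and then $\chi\to0$. The first inequality in (\ref{last}) now gives $f_\infty=o(\beta)$.

On the other hand, $f_\infty\ge\E[w^T\eta]$ for every coupling in which the pair of symbols defining $w$ has law $\nu$ and $\eta$ is independent of the first symbol. Start from the independent coupling. Pool mass $\delta$ from each of $(a,b)$ and $(a,b')$, and reassign it according to the sign of $(b-b')^T\eta$. This gives $f_\infty\ge\delta\,\E|(b-b')^T\eta|$, which is of order $\beta$. This contradiction proves the proposition.\hfill$\square$

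\end{document}
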